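# A short proof of strong convergence for an explicit algorithm for variational inequalities over the common fixed points of finitely many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yang gave an explicit algorithm for strongly monotone Lipschitzian variational inequalities over the nonempty common fixed point set of finitely many nonexpansive mappings of a Hilbert space. We give a short, self-contained proof of their strong convergence theorem. Under their bounds on the constants, the proof requires only that the step sizes tend to zero and have divergent sum, and that the relaxation parameters stay in a compact subinterval of $(0,1)$. It shows that every sufficiently late step either lands in a prescribed ball around the solution or reduces the error by a fixed multiple of the step size. It needs no lemma on real sequences, no preliminary boundedness or asymptotic regularity argument, and no division into monotone and non-monotone cases. Their theorem on strictly pseudo-contractive mappings follows.

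**Keywords:** nonexpansive mapping; variational inequality; common fixed point; hybrid steepest descent method; strong convergence

## 1 Introduction

Consider nonexpansive mappings $T_1,\dots,T_N$ of a real Hilbert space $H$ whose set $C=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$ of common fixed points is nonempty. Given a Lipschitzian, strongly monotone operator $F$, a Lipschitzian operator $V$ and suitable constants $\mu,\gamma>0$, one seeks $x^*\in C$ with

$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

For a single mapping $T$ and $V=0$, Yamada [1] approached this problem in 2001 by the hybrid steepest descent method

$$x_{k+1}=(I-\mu\alpha_kF)Tx_k. \tag{1.2}$$

Following work of Xu [2] and of Marino and Xu [3] on linear $F$, Tian [4] added a viscosity term to (1.2). For several mappings, Buong and Duong [5] used products of the relaxations $T_i^k=(1-\beta_k^i)I+\beta_k^iT_i$, and Zhou and Wang [6] reduced their scheme to

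$$x_{k+1}=(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k. \tag{1.3}$$

In 2014, Zhang and Yang [7] joined the two developments in the iteration

$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k. \tag{1.4}$$

They proved strong convergence to $x^*$ under the hypotheses of Theorem 3.1 below and the further condition

$$\lim_{k\to\infty}|\beta_{k+1}^i-\beta_k^i|=0,\quad i=1,\dots,N. \tag{1.5}$$

Their proof, written for $N=2$, first bounds the iterates. It then uses (1.5) and Suzuki's lemma [8] to obtain $x_{k+1}-x_k\to0$, identifies weak cluster points by means of limit operators, and concludes with Xu's lemma on recursive inequalities [2].

A shorter route comes from Maingé [9], who observed that the fixed point residual is small at those indices where the error fails to decrease. General convergence theorems in this line were obtained by Cegielski and Zalas [10], Aoyama and Kohsaka [11], and Aoyama and Toyoda [12]. They need no condition like (1.5), so the removal of (1.5) is not claimed as new here. Indeed, with $W_k=T_N^k\cdots T_1^k$ and $f_k=\gamma V+(I-\mu F)W_k$, iteration (1.4) takes the form $x_{k+1}=\alpha_kf_k(x_k)+(1-\alpha_k)W_kx_k$ treated in [12, Corollary 4.9].

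This route is the simplest earlier one that we know. It proves boundedness by induction, derives a recursion for the squared error, and then separates two cases. One case is settled by Xu's lemma and the other by Maingé's lemma on the selection of indices, and each requires a weak limit argument; see, for example, [12, Lemmas 2.7, 2.9, 2.10 and 3.3]. The sequence lemmas of Saejung and Yotkaew [13] and of He and Yang [14] shorten the exposition by moving the two cases into the proof of a lemma.

In this paper we dispense with the induction for boundedness, the two cases and the sequence lemmas. Under the hypotheses of Theorem 3.1, we show that for each $\varepsilon>0$ there is $\delta>0$ such that

$$\|x_{k+1}-x^*\|\le\max\{\varepsilon,\ \|x_k-x^*\|-\delta\alpha_k\}\quad\text{for all large }k. \tag{1.6}$$

Since $\sum\alpha_k=\infty$, convergence is immediate. At the indices where (1.6) fails, the single inequality (3.6) bounds the iterates, forces the residuals to zero, and makes any weak cluster point violate (1.1).

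Looking only at steps without sufficient decrease adapts Maingé's idea. Arguments with a threshold level also have precedents: see Yamada and Ogura [15] and, for a recent use in $\mathbb R^n$, [16, Lemma 3.1]. Our contribution is the formulation (1.6) and its direct proof for arbitrary $N$. The last section treats strictly pseudo-contractive mappings.

## 2 Preliminaries

We assume $H\ne\{0\}$, the other case being trivial. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. A mapping $F:H\to H$ is *$L$-Lipschitzian* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$. It is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

Only three textbook facts are used without proof (see [17]). The first is Banach's contraction principle. The second is that every bounded sequence in $H$ has a weakly convergent subsequence. The third is the projection theorem: for a nonempty closed convex set $C$, the metric projection $P_C$ is nonexpansive, and $P_Cw$ is the only point $p\in C$ with $\langle w-p,z-p\rangle\le0$ for all $z\in C$.

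The next two lemmas are classical (see [17] and [1], respectively). We prove them so that the whole argument is visible.

**Lemma 2.1** *Let $T:H\to H$ be nonexpansive.*

(a) *For $p\in\operatorname{Fix}(T)$, $x\in H$ and $\beta\in[0,1]$,*
$$\|(1-\beta)x+\beta Tx-p\|^2\le\|x-p\|^2-\beta(1-\beta)\|x-Tx\|^2.$$

(b) *If $u_k\rightharpoonup z$ and $u_k-Tu_k\to0$, then $Tz=z$.*

(c) *$\operatorname{Fix}(T)$ is closed and convex.*

*Proof* Put $R=I-T$. Expanding $\|(x-y)-(Rx-Ry)\|^2\le\|x-y\|^2$ gives

$$\|Rx-Ry\|^2\le2\langle Rx-Ry,x-y\rangle. \tag{2.1}$$

For (a), expand $\|(x-p)-\beta Rx\|^2$ and use (2.1) with $y=p$. For (b), take $x=u_k$ and $y=z$ in (2.1); the limit is $\|Rz\|^2\le0$. For (c), note that $p$ is a fixed point if and only if $\|Rx\|^2\le2\langle Rx,x-p\rangle$ for every $x$ (use (2.1) in one direction and $x=p$ in the other). Each of these inequalities defines a closed convex set of points $p$. □

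**Lemma 2.2** *Let $F$ be $L$-Lipschitzian and $\eta$-strongly monotone with $L,\eta>0$. Let $0<\mu<2\eta/L^2$ and $\tau=\mu(\eta-\frac12\mu L^2)$. Then $0<\tau\le\frac12$, and $I-t\mu F$ is $(1-t\tau)$-Lipschitzian for every $t\in(0,1]$.*

*Proof* Clearly $\tau>0$. Since $t^2\le t$,

$$\|(x-y)-t\mu(Fx-Fy)\|^2\le(1-2t\mu\eta+t^2\mu^2L^2)\|x-y\|^2\le(1-2t\tau)\|x-y\|^2.$$

Taking $t=1$ and $x\ne y$ gives $\tau\le\frac12$. The Lipschitz bound follows from $1-2t\tau\le(1-t\tau)^2$. □

## 3 Main results

The following statement is [7, Theorem 3.1] with hypothesis (1.5) omitted.

**Theorem 3.1** *Let $T_1,\dots,T_N$ be nonexpansive mappings of a real Hilbert space $H$ with $C=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset$. Let $F:H\to H$ be $L$-Lipschitzian and $\eta$-strongly monotone, and let $V:H\to H$ be $\alpha$-Lipschitzian, where $L,\eta,\alpha>0$. Assume that*

$$0<\mu<\frac{2\eta}{L^2},\qquad 0<\gamma<\frac{\tau}{\alpha},\qquad\text{where }\tau=\mu\Bigl(\eta-\frac12\mu L^2\Bigr).$$

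*Let $\beta_k^i\in[\xi,\zeta]\subset(0,1)$ and $T_i^k=(1-\beta_k^i)I+\beta_k^iT_i$, and let $\alpha_k\in(0,1)$ satisfy*

(i) $\alpha_k\to0$;

(ii) $\sum_k\alpha_k=\infty$.

*Then, for every $x_0\in H$, the sequence*

$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k,\quad k\ge0, \tag{3.1}$$

*converges strongly to the unique solution $x^*\in C$ of* (1.1). *Equivalently, $x^*$ is the unique fixed point of $P_C(I-\mu F+\gamma V)$.*

*Proof* Put $\kappa=\tau-\gamma\alpha\in(0,\frac12)$. By Lemma 2.1(c), $C$ is closed and convex. By Lemma 2.2, $P_C(I-\mu F+\gamma V)$ is $(1-\kappa)$-Lipschitzian, so it has exactly one fixed point $x^*$. By the projection theorem, its fixed points are precisely the solutions of (1.1). Thus $v=\gamma Vx^*-\mu Fx^*$ satisfies

$$\langle v,z-x^*\rangle\le0,\quad\forall z\in C. \tag{3.2}$$

Write

$$u_k^0=x_k,\quad u_k^i=T_i^ku_k^{i-1},\quad y_k=u_k^N,\quad r_k=\|x_k-x^*\|,\quad s_k=\|y_k-x^*\|.$$

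Applying Lemma 2.1(a) with $p=x^*$ to each of the $N$ factors and adding, we get

$$\xi(1-\zeta)\sum_{i=1}^N\|u_k^{i-1}-T_iu_k^{i-1}\|^2\le r_k^2-s_k^2. \tag{3.3}$$

In particular, $s_k\le r_k$.

Fix $\varepsilon>0$ and put $\delta=\kappa\varepsilon/2$. We claim that, for all large $k$,

$$r_{k+1}\le\max\{\varepsilon,\ r_k-\delta\alpha_k\}. \tag{3.4}$$

Suppose instead that there is an infinite set $J$ of indices $k$ with

$$r_{k+1}>\varepsilon\quad\text{and}\quad r_k<r_{k+1}+\delta\alpha_k. \tag{3.5}$$

For $k\in J$, take the inner product of the identity

$$x_{k+1}-x^*=\bigl[(I-\mu\alpha_kF)y_k-(I-\mu\alpha_kF)x^*\bigr]+\alpha_k\gamma(Vx_k-Vx^*)+\alpha_kv$$

with the unit vector $e_k=(x_{k+1}-x^*)/r_{k+1}$. By Lemma 2.2 and (3.5),

$$\begin{aligned}
r_{k+1}&\le(1-\tau\alpha_k)s_k+\gamma\alpha\alpha_kr_k+\alpha_k\langle v,e_k\rangle\\
&=(1-\kappa\alpha_k)r_k-(1-\tau\alpha_k)(r_k-s_k)+\alpha_k\langle v,e_k\rangle\\
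&\le(1-\kappa\alpha_k)r_{k+1}+\delta\alpha_k-\tfrac12(r_k-s_k)+\alpha_k\langle v,e_k\rangle.
\end{aligned}$$

Since $\delta<\kappa r_{k+1}/2$, this rearranges to

$$\kappa r_{k+1}+\frac{r_k-s_k}{\alpha_k}\le2\langle v,e_k\rangle\le2\|v\|,\quad k\in J. \tag{3.6}$$

Now let $k\to\infty$ through $J$. Both terms on the left of (3.6) are nonnegative. The bound on the first, together with (3.5), shows that $r_k$ and $s_k$ stay bounded. The bound on the second, together with (i), gives $r_k-s_k\to0$. So (3.3) yields $u_k^{i-1}-T_iu_k^{i-1}\to0$ for each $i$. Moreover, since $V$ and $F$ are Lipschitzian,

$$u_k^i-u_k^{i-1}=\beta_k^i(T_iu_k^{i-1}-u_k^{i-1})\to0,\qquad x_{k+1}-y_k=\alpha_k(\gamma Vx_k-\mu Fy_k)\to0.$$

Pass to an infinite subset of $J$ along which $x_k\rightharpoonup z$. Then every $u_k^i$, and also $x_{k+1}$, converges weakly to $z$, and Lemma 2.1(b) gives $z\in C$. But multiplying (3.6) by $r_{k+1}$ shows that

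$$2\langle v,x_{k+1}-x^*\rangle\ge\kappa r_{k+1}^2>\kappa\varepsilon^2.$$

Hence $\langle v,z-x^*\rangle>0$, contrary to (3.2). This proves the claim.

Finally, choose $K$ so that (3.4) holds for all $k\ge K$. Iterating it gives

$$r_n\le\max\Bigl\{\varepsilon,\ r_K-\delta\sum_{k=K}^{n-1}\alpha_k\Bigr\},\quad n>K.$$

By (ii), $r_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. □

## 4 An extension of the result

A mapping $S:H\to H$ is called *$\lambda$-strictly pseudo-contractive*, where $0\le\lambda<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\lambda\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$

As in [7], Theorem 3.1 carries over to such mappings through the relaxation of Browder and Petryshyn [18]. The resulting statement contains [7, Theorem 4.1], because the hypothesis $0<\gamma<\tau/\alpha$ of that theorem forces $\mu<2\eta/L^2$.

**Theorem 4.1** *For $i=1,\dots,N$, let $S_i:H\to H$ be $\lambda_i$-strictly pseudo-contractive, and assume that $C=\bigcap_{i=1}^N\operatorname{Fix}(S_i)\ne\emptyset$. Choose $\omega_i\in[\lambda_i,1)$ and set*

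$$T_i=\omega_iI+(1-\omega_i)S_i. \tag{4.1}$$

*If $F$, $V$, $\mu$, $\gamma$, $\{\alpha_k\}$ and $\{\beta_k^i\}$ satisfy the hypotheses of Theorem 3.1, then for every $x_0\in H$ the sequence* (3.1) *converges strongly to the unique solution of* (1.1) *in $C$.*

*Proof* Put $R=I-S_i$. Expanding the definition gives

$$(1-\lambda_i)\|Rx-Ry\|^2\le2\langle Rx-Ry,x-y\rangle.$$

Since $T_i=I-(1-\omega_i)R$, it follows that

$$\|T_ix-T_iy\|^2\le\|x-y\|^2-(1-\omega_i)(\omega_i-\lambda_i)\|Rx-Ry\|^2\le\|x-y\|^2.$$

Thus $T_i$ is nonexpansive. Also $\operatorname{Fix}(T_i)=\operatorname{Fix}(S_i)$ because $\omega_i<1$, so Theorem 3.1 applies. □
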